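\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MY}{D^{p}_{\phi,\lambda,\alpha}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\relint}{relint}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}

\title{Moreau-Yosida $f$-divergences of every order on Polish spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Terj\'ek showed that, on a compact space, the Moreau-Yosida approximation of order $\alpha\ge1$ of an $f$-divergence with respect to the Wasserstein-$1$ metric is a maximum over critics. He left open the other Wasserstein-$p$ metrics and the orders $0<\alpha<1$. We give variational formulas for all $p\in[1,\infty]$, all $\alpha>0$ and arbitrary probability measures on a Polish space. For $\alpha<p$ the formula contains a scalar minimization, and we show that no formula of the original type exists. For each $p<\infty$ and $\alpha>0$, we prove that finiteness of the approximation guarantees an optimal critic if and only if the function generating the divergence satisfies a doubling condition. For such functions and arbitrary measures on $\R^n$, we determine the approximation of order $p$ up to multiplicative and additive constants by an explicit integral that involves only masses of balls. This gives a necessary and sufficient test for finiteness at every order. No moment assumptions are needed.
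\end{abstract}

\section{Introduction}

An $f$-divergence $D_\phi(\mu\Vert\nu)$ can be regularized by allowing $\mu$ to be transported, at a price, before it is compared with $\nu$. If the price is a power of a Wasserstein distance, the result is the Moreau-Yosida approximation
\begin{equation}\label{primal}
\MY(\mu\Vert\nu)=\inf_{\xi\in P(X)}\left\{D_\phi(\xi\Vert\nu)+\lambda W_p(\mu,\xi)^\alpha\right\}.
\end{equation}
In generative modeling, such quantities are estimated by optimizing a function called the critic. The main theorem of \citet[Propositions~3 and~5]{Terjek} justifies this for compact $X$, $p=1$ and $\alpha\ge1$. It expresses \eqref{primal} as a maximum over critics, and provides a maximizer that is both a Csisz\'ar potential and a scaled Kantorovich potential. Formulas for general $p$ and for $0<\alpha<1$ are listed there as open directions.

Much is known about the case $\alpha=p$, in which the price is linear in the transport plan \citep{LMS,Birrell,Baptista}. On unbounded spaces, however, two basic questions have had only partial answers. The first is whether an optimal critic exists. \citet{Chen} prove that it does for power divergences on $\R^n$ with $p=\alpha=1$, provided that $\mu$ has a first moment. The second is whether \eqref{primal} is finite. The same authors give an exact criterion when both measures have densities with power-law tails.

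In this paper we obtain the missing formulas and answer both questions for general measures. Our contributions are
\begin{itemize}
\item variational formulas for all $p\in[1,\infty]$ and $\alpha>0$ on Polish spaces, with a proof that $\alpha=p$ is the threshold for representability as a supremum (Propositions~\ref{p:formula} and~\ref{p:threshold}),
\item existence and a characterization of optimal critics under the sole assumption that \eqref{primal} is finite, for a class of functions $\phi$ that we prove to be the largest possible when $p<\infty$ (Propositions~\ref{p:critic} and~\ref{p:sharp}), and
\item an explicit two-sided estimate on $\R^n$, which decides finiteness for every $\phi$ in this class, every $p<\infty$ and every pair of probability measures (Proposition~\ref{p:balls} and Corollary~\ref{c:test}).
\end{itemize}

\section{Preliminaries}

\subsection{Notations}
Throughout, $(X,d)$ is a complete separable metric space, $P(X)$ is its set of Borel probability measures, and $\mu,\nu\in P(X)$. We write $Lip_b(X)$ for the bounded Lipschitz functions and $\Vert f\Vert_L$ for the Lipschitz constant. The function $i_A$ is $0$ on $A$ and $\infty$ elsewhere. Balls $B(x,r)$ are closed, and $0\cdot(\pm\infty)=0$.

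\subsection{$f$-divergences}
As in \citet{Terjek}, $\phi$ is proper, convex, lower semicontinuous and strictly convex at $1$, with $\phi(1)=0$ and $1\in\relint\dom\phi$. Thus either $\phi=i_{\{1\}}$, or $\phi$ is finite near $1$ and is not affine on any neighborhood of $1$. Let $L=\lim_{t\to\infty}\phi(t)/t$. If $\xi=\rho\nu+\xi^\perp$ is the Lebesgue decomposition of a nonnegative measure $\xi$, then
\[
D_\phi(\xi\Vert\nu)=\int\phi(\rho)\,d\nu+L\,\xi^\perp(X).
\]
For probability measures, this is unaffected by adding a multiple of $t-1$ to $\phi$ or by changing $\phi$ on $(-\infty,0)$. We therefore assume that $\phi\ge0$ and that $\phi=\infty$ on $(-\infty,0)$. Then $L\ge0$, and the convex conjugate $\phi^*$ is nondecreasing, is finite on $(-\infty,L)$ and vanishes at $0$. We set $\phi^*(-\infty)=-\phi(0)$ and $\phi^*(\infty)=\infty$.

Put $H(t)=1+t+\phi(t)$. We call $\phi$ \emph{doubling} if there is a constant $C$ such that
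\begin{equation}\label{doubling}
H(2t)+H(t/2)\le CH(t)<\infty\qquad\text{for all }t>0.
\end{equation}
This is a two-sided form of the $\Delta_2$ condition from the theory of Orlicz spaces. It holds for the Kullback-Leibler and $\chi^2$ divergences and their reverses, and for the squared Hellinger, Jensen-Shannon, Jeffreys, triangular discrimination and total variation divergences. It fails for $i_{\{1\}}$ and for functions of exponential growth.

\subsection{Transport costs and critics}
A \emph{plan} is a measure $\pi\in P(X\times X)$ with first marginal $\mu$. Its second marginal is denoted by $\pi_2$. For $p\in[1,\infty]$, the distance $W_p(\mu,\xi)\in[0,\infty]$ is the infimum of $\Vert d\Vert_{L^p(\pi)}$ over plans with $\pi_2=\xi$. Hence
\begin{equation}\label{plans}
\MY(\mu\Vert\nu)=\inf_\pi\left\{D_\phi(\pi_2\Vert\nu)+\lambda\Vert d\Vert_{L^p(\pi)}^\alpha\right\}.
\end{equation}
A \emph{cost} is a lower semicontinuous function $c:X\times X\to[0,\infty]$ that vanishes on the diagonal. Define
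\[
E_c(\pi)=D_\phi(\pi_2\Vert\nu)+\int c\,d\pi,\qquad K_c=\inf_\pi E_c(\pi),\qquad
Q_cf(x)=\inf_{y:\,c(x,y)<\infty}\{f(y)+c(x,y)\}.
\]
For Borel $f:X\to[-\infty,\infty]$, the sets $\{Q_cf<t\}$ are projections of Borel sets, so $Q_cf$ is universally measurable. Let $\Gamma(f)$ be the set of $\gamma\in\R$ with $f-\gamma\le L$ and $\phi^*(f-\gamma)\in L^1(\nu)$. We call $f$ a \emph{critic} for $c$ if $Q_cf\in L^1(\mu)$ and $\Gamma(f)\ne\emptyset$. Its objective value is
\[
J_c(f)=\int Q_cf\,d\mu-D_\phi^*(f\Vert\nu),\qquad
D_\phi^*(f\Vert\nu)=\inf_{\gamma\in\Gamma(f)}\left\{\int\phi^*(f-\gamma)\,d\nu+\gamma\right\}.
\]
Every $f\in Lip_b(X)$ is a critic, and for such $f$ the quantity $D^*_\phi(f\Vert\nu)$ is the tight conjugate of \citet{Agrawal}.

\section{Variational formulas of every order}

The proofs of all our results are in Appendix~\ref{proofs}. For $p<\infty$, put $a=\alpha/p$ and
\[
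c_s=s\,d^p\quad(0\le s\le\infty),\qquad
h(s)=(a-1)\,a^{\frac a{1-a}}\lambda^{\frac1{1-a}}s^{\frac a{a-1}}\quad(a\ne1),\qquad S=(0,\infty].
\]
When $a<1$, we have $h\le0$ and $h(\infty)=0$. For $p=\infty$, put
\[
c_s=i_{\{d\le s\}},\qquad h(s)=-\lambda s^\alpha,\qquad S=[0,\infty).
\]

\begin{proposition}\label{p:formula}
Let $\mu,\nu\in P(X)$, $p\in[1,\infty]$ and $\lambda,\alpha\in(0,\infty)$. The infima in \eqref{primal} and \eqref{plans} are attained, and
\begin{equation}\label{formula}
\MY(\mu\Vert\nu)=
\begin{cases}
\displaystyle\max_{0\le s<\infty}\ \sup_f\,\{J_{c_s}(f)-h(s)\}&\text{if }\alpha>p,\\[2mm]
\displaystyle\sup_f\,J_{c_\lambda}(f)&\text{if }\alpha=p,\\[2mm]
\displaystyle\min_{s\in S}\ \sup_f\,\{J_{c_s}(f)-h(s)\}&\text{if }\alpha<p.
\end{cases}
\end{equation}
Here $f$ ranges over all critics or, equivalently, over $Lip_b(X)$. Suppose that the value is finite. Let $\pi_*$ attain \eqref{plans}, let $\xi_*$ be its second marginal, and put $w=W_p(\mu,\xi_*)$. Then an optimal scalar is
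\[
s_*=\frac\alpha p\,\lambda\,w^{\alpha-p}\quad(p<\infty),\qquad s_*=w\quad(p=\infty),
\]
and $\pi_*$ minimizes $E_{c_{s_*}}$. We use the conventions $0^0=1$ and $0^{-t}=\infty$ for $t>0$.
\end{proposition}

For $p=1$ and $s<\infty$, the function $Q_{c_s}f$ is the largest $s$-Lipschitz minorant of $f\in Lip_b(X)$. Replacing $f$ by it does not decrease $J_{c_s}$, so
\[
\sup_fJ_{c_s}(f)=\sup_{f\in Lip_b(X),\,\Vert f\Vert_L\le s}\left\{\int f\,d\mu-D_\phi^*(f\Vert\nu)\right\}.
\]
The first two cases of \eqref{formula} thus reduce to the penalty $h(\Vert f\Vert_L)$ and the constraint $\Vert f\Vert_L\le\lambda$ of \citet{Terjek}. For $0<\alpha<1$ the same expression $h$ appears, but the Lipschitz bound is now chosen by the minimizing player. The next result shows that this change is unavoidable.

\begin{proposition}\label{p:threshold}
Let $\phi\ne i_{\{1\}}$, $\lambda>0$, $p\in[1,\infty]$ and $0<\alpha<p$. There are a three-point set $X\subset\R$ and $\nu\in P(X)$ such that $\MY(\cdot\Vert\nu)$ has a nonconvex sublevel set. In particular, it is not of the form $\mu\mapsto\sup_i\Psi_i(\int g_i\,d\mu)$ for any functions $g_i:X\to\R$ and monotone functions $\Psi_i$.
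\end{proposition}

\section{Optimal critics}

An \emph{optimal critic} is a critic that attains the supremum in \eqref{formula} at an optimal scalar $s$, where $s=\lambda$ if $\alpha=p$. Let $\pi$ be a plan with $E_c(\pi)<\infty$ and $\pi_2=\xi=\rho\nu+\xi^\perp$. A \emph{potential} of $(c,\pi)$ is a Borel function $f:X\to[-\infty,L]$, finite $\xi$-a.e., such that
\begin{align}
Q_cf(x)&=f(y)+c(x,y)&&\pi\text{-a.e.},\label{P1}\\
\phi(\rho)+\phi^*(f)&=\rho f&&\nu\text{-a.e.},\label{P2}\\
f&=L&&\xi^\perp\text{-a.e.}\label{P3}
\end{align}
Condition \eqref{P1} is the pointwise condition for a Kantorovich potential of $\mu,\xi$. Conditions \eqref{P2} and \eqref{P3} are those for a Csisz\'ar potential of $\xi,\nu$.

\begin{proposition}\label{p:critic}
In the setting of Proposition~\ref{p:formula}, let $\MY(\mu\Vert\nu)<\infty$ and $c=c_{s_*}$. Assume one of the following:
\begin{itemize}
\item[(a)] $\phi$ is doubling;
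\item[(b)] $p<\infty$, $s_*<\infty$ and $\mu$ has a finite $p$-th moment.
\end{itemize}
Then $J_c$ has a maximizer, and its maximizers are exactly the potentials of $(c,\pi_*)$ plus constants. If $p=1$ and $s_*<\infty$, some maximizer $f$ is $s_*$-Lipschitz and satisfies $f(x)-f(y)=s_*d(x,y)$ $\pi_*$-a.e.
\end{proposition}

Case (b) contains the theorem of \citet{Terjek}. Case (a) asks nothing of $\mu$ and $\nu$ beyond finiteness. If $\phi$ is differentiable on $(0,\infty)$, then \eqref{P2} gives $f=\phi'(\rho)$ where $\rho>0$. The potential is then unique $\xi_*$-a.e., and its transform $Q_cf$ is unique $\mu$-a.e.

The doubling condition cannot be weakened for any finite $p$ or any order.

\begin{proposition}\label{p:sharp}
Suppose that $\phi$ is not doubling. There are a countable closed set $X\subset\R$ and $\mu,\nu\in P(X)$ such that, for all $p\in[1,\infty)$ and $\lambda,\alpha>0$, the value $\MY(\mu\Vert\nu)$ is finite and no optimal critic exists.
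\end{proposition}

\section{An explicit estimate on Euclidean space}

It remains to decide when the value is finite. Let $X=\R^n$ and $p<\infty$. For integers $k\ge2$, define
\[
r_{\mu,\nu}(x,k)=\inf\{r>0:\mu(B(x,r))<k\,\nu(B(x,r))\}.
\]
This radius is finite and nonincreasing in $k$. It is Borel in $x$, since by right continuity the infimum can be taken over rational $r$. Put
\[
U(x)=\min\left\{L,\ \inf_{k\ge2}\left[\frac{\phi(k)}k+\lambda\,r_{\mu,\nu}(x,k)^p\right]\right\},\qquad
V(y)=\inf_{k\ge2}\left[\phi\Big(\frac1k\Big)+\frac\lambda k\,r_{\nu,\mu}(y,k)^p\right].
\]
Informally, $U(x)$ is the price of placing the mass at $x$, and $V(y)$ is the price of supplying the point $y$. Each point chooses its own ball, with no coordination between points. Nevertheless, the total price is correct up to constants.

\begin{proposition}\label{p:balls}
Let $\phi$ be doubling and $p\in[1,\infty)$. There is $C=C(n,p,\phi)$ such that, for all $\lambda>0$ and all $\mu,\nu\in P(\R^n)$,
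\[
\frac1C\left(1+\int U\,d\mu+\int V\,d\nu\right)\le1+D^p_{\phi,\lambda,p}(\mu\Vert\nu)\le C\left(1+\int U\,d\mu+\int V\,d\nu\right).
\]
\end{proposition}

Finiteness of \eqref{primal} does not depend on $\alpha$. Together with Proposition~\ref{p:critic}, this gives the following.

\begin{corollary}\label{c:test}
Let $\phi$ be doubling, $p\in[1,\infty)$, $\lambda,\alpha>0$ and $\mu,\nu\in P(\R^n)$. Then $\MY(\mu\Vert\nu)$ is finite if and only if $U\in L^1(\mu)$ and $V\in L^1(\nu)$. In that case an optimal critic exists.
\end{corollary}

For power-law tails the test is easy to evaluate.

\begin{corollary}\label{c:tails}
Let $\mu$ and $\nu$ have densities comparable to $(1+|x|)^{-n-\sigma}$ and $(1+|x|)^{-n-\tau}$, where $\sigma,\tau>0$. Let $p<\infty$ and $\phi(t)=\frac{t^q-qt+q-1}{q(q-1)}$ with $q\notin[0,1]$. Then $\MY(\mu\Vert\nu)<\infty$ if and only if
\[
\sigma>\min\{p,\,(q-1)(\tau-\sigma)\}\quad(q>1),\qquad
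\tau>|q|\min\Big\{\frac p{1+|q|},\,\sigma-\tau\Big\}\quad(q<0).
\]
\end{corollary}

\section{Related work}

For $\alpha=p$, problem \eqref{plans} is an entropy-transport problem in the sense of \citet{LMS}. They prove duality under coercivity assumptions (their Theorem~4.11) and attainment for bounded uniformly continuous costs (Theorem~4.14). They also give optimality conditions and construct generalized potentials, which need not be integrable (Theorems~4.6 and~4.15). Our notion of potential, the decomposition of the duality gap, and the extraction of a potential from a maximizing sequence are adapted from that theory. We prove the versions we need, since we allow infinite costs with one marginal fixed, and $L<\infty$ on noncompact spaces. For total variation penalties on locally compact spaces, see \citet{Chung}.

Dual formulas for linear prices also appear in \citet{Farnia}, \citet{Dupuis}, \citet{Birrell} and \citet{Baptista}. \citet{BirrellE} use these divergences in robust optimization. Minimizing a divergence over a $W_\infty$ ball is related to the least favorable pairs of \citet{Huber}. For $p=\alpha=1$, \citet[Theorem~4.8]{Dupuis} obtain an optimal critic for the Kullback-Leibler divergence under moment conditions on both measures. \citet{Chen} remove the condition on $\nu$ and treat power divergences on $\R^n$. Their Theorem~4.4 covers the case $p=1$, $q>1$ of Corollary~\ref{c:tails}.

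Our passage from linear to nonlinear prices is a scalar Legendre transform, as in \citet{Terjek}. To our knowledge, the formulas in their full range, the threshold in Proposition~\ref{p:threshold}, the equivalence of attainment with \eqref{doubling}, and the estimate in Proposition~\ref{p:balls} are new. The proof of the estimate uses the Besicovitch covering theorem and an iteration over radii familiar from regularity theory \citep{GG}.

\section{Conclusions}

We extended the variational theory of Moreau-Yosida $f$-divergences to all Wasserstein metrics, all orders and all Polish spaces. For finite $p$, we identified the divergences for which a finite value always comes with an optimal critic, and we gave an explicit finiteness test for them on $\R^n$. The case $p=\infty$ is covered by our formulas and by our existence result, but not by the necessity result or the estimate. The dependence of the constant in Proposition~\ref{p:balls} on the dimension also remains to be determined.

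\section{Appendix}

\subsection{Background}

We use four known results.

\begin{theorem*}[{\citealp[Corollary~1]{Terjek}}]
If $Y$ is a compact metric space and $\xi,\nu\in P(Y)$, then
\begin{equation}\label{compactrep}
D_\phi(\xi\Vert\nu)=\sup_{f\in Lip_b(Y),\,f\le L}\left\{\int f\,d\xi-\int\phi^*(f)\,d\nu\right\}.
\end{equation}
\end{theorem*}
In particular, $D_\phi(\cdot\Vert\nu)$ is weakly lower semicontinuous on $P(Y)$. By replacing $f$ with $f-\epsilon$, we may require $\max f<L$ in \eqref{compactrep}.

\begin{theorem*}[\citealp{Sion}]
Let $A$ and $B$ be convex subsets of topological vector spaces, with $A$ compact. Let $\Lambda:A\times B\to\R$ be convex and continuous in the first variable, and concave and continuous in the second. Then $\min_A\sup_B\Lambda=\sup_B\min_A\Lambda$.
\end{theorem*}

\begin{theorem*}[{\citealp[Theorem~4.14 and its proof]{Kechris}}]
If $(x_i)$ is dense in $X$, then $x\mapsto(\min\{1,d(x,x_i)\})_{i\ge1}$ is a homeomorphism of $X$ onto a $G_\delta$ subset of $[0,1]^{\mathbb N}$.
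\end{theorem*}
We identify $X$ with its image. We write $Y$ for the closure of the image, with the metric $\sum_i2^{-i}|y_i-y_i'|$. The space $Y$ is compact, and its Lipschitz functions restrict to elements of $Lip_b(X)$.

\begin{theorem*}[{Besicovitch; \citealp[Theorem~2.7]{Mattila}}]
There is $N=N(n)$ with the following property. Suppose that each point of a bounded set $A\subset\R^n$ is the center of a given closed ball, and that the radii are bounded. Then countably many of these balls cover $A$, with no point lying in more than $N$ of them.
\end{theorem*}
We use this as follows. Let $m,m'$ be finite measures on $\R^n$, and let $A,G$ be Borel sets. Suppose that each point of $A$ is the center of a ball $B\subset G$ with $m(B)\le\kappa\,m'(B)$, and that the radii are bounded. Exhausting $A$ by bounded sets gives
\begin{equation}\label{besi}
m(A)\le N\kappa\,m'(G).
\end{equation}

\subsection{Proofs}\label{proofs}

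\subsubsection{Linear prices}

\begin{lemma}\label{l:gap}
Let $E_c(\pi)<\infty$ and $\pi_2=\xi=\rho\nu+\xi^\perp$. Let $f$ be a critic with $0\in\Gamma(f)$. Then $f\in L^1(\xi)$, and
\begin{multline}\label{gap}
E_c(\pi)-\int Q_cf\,d\mu+\int\phi^*(f)\,d\nu=\int\big(c(x,y)+f(y)-Q_cf(x)\big)\,d\pi\\
+\int\big(\phi(\rho)+\phi^*(f)-\rho f\big)\,d\nu+\int(L-f)\,d\xi^\perp,
\end{multline}
where all three integrands are nonnegative. Consequently $J_c(f)\le K_c$ for every critic $f$.
\end{lemma}
\begin{proof}
The bound $f(y)\ge Q_cf(x)-c(x,y)$ holds $\pi$-a.e., so $f^-\in L^1(\xi)$. Young's inequality gives $\rho f^+\le\phi(\rho)+|\phi^*(f)|$. Also $f\le L$, and $L<\infty$ unless $\xi^\perp=0$. Hence $f^+\in L^1(\xi)$, and \eqref{gap} follows by expanding its right side. For the last claim, apply \eqref{gap} to $f-\gamma$ with $\gamma\in\Gamma(f)$.
\end{proof}

\begin{lemma}\label{l:dual}
The infimum in \eqref{plans} is attained. For every cost $c$, the infimum $K_c$ is attained, and
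\begin{equation}\label{dual}
K_c=\sup_{f\in Lip_b(X),\,\sup f<L}\left\{\int Q_cf\,d\mu-\int\phi^*(f)\,d\nu\right\}=\sup_{f\in Lip_b(X)}J_c(f)=\sup_{f\text{ critic}}J_c(f).
\end{equation}
\end{lemma}
\begin{proof}
Extend $c$ by $\infty$ to $Y\times Y$, and let $\bar c$ be the lower semicontinuous envelope of this extension. Since $c$ is lower semicontinuous, $\bar c=c$ on $X\times X$. The set $A$ of measures in $P(Y\times Y)$ with first marginal $\mu$ is convex and weakly compact. The functional $E_{\bar c}$ is lower semicontinuous on $A$, so it has a minimizer $\bar\pi$, and $E_{\bar c}(\bar\pi)\le K_c$.

We return the mass that has left $X$ to its starting point. Let $\pi$ be the image of $\bar\pi$ under the map on $X\times Y$ that fixes $(x,y)$ if $y\in X$, and sends it to $(x,x)$ otherwise. This map does not increase $\bar c$. Moreover, $\pi_2$ is the sum of $\bar\pi_2|_X$ and a measure of mass $\bar\pi_2(Y\setminus X)$. Since $\phi(t+t')\le\phi(t)+Lt'$ for $t,t'\ge0$, we get
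\[
D_\phi(\pi_2\Vert\nu)\le D_\phi(\bar\pi_2|_X\Vert\nu)+L\,\bar\pi_2(Y\setminus X)=D_\phi(\bar\pi_2\Vert\nu).
\]
Thus $\pi$ attains $K_c$, and $K_c=\min_AE_{\bar c}$. The same argument applies to \eqref{plans}, because $\pi\mapsto\Vert\bar d\Vert_{L^p(\pi)}$ is lower semicontinuous on $A$. For $p=\infty$, this functional is the supremum of the corresponding ones for finite $p$.

Let $B$ be the convex set of pairs $(b,f)$ with $b\in C(Y\times Y)$, $b\le\bar c$, $f\in Lip_b(Y)$ and $\max f<L$. We equip it with the uniform norm. Put
\[
\Lambda(\pi;b,f)=\int\big(b(x,y)+f(y)\big)\,d\pi-\int\phi^*(f)\,d\nu.
\]
The function $\bar c$ is an increasing limit of continuous functions, so \eqref{compactrep} gives $\sup_B\Lambda(\pi;\cdot)=E_{\bar c}(\pi)$. By uniform continuity, the function $y\mapsto b(x,y)+f(y)$ has approximate minimizers that are Borel simple functions of $x$. Therefore
\[
\min_A\Lambda(\cdot\,;b,f)=\int\min_{y\in Y}\{b(x,y)+f(y)\}\,d\mu(x)-\int\phi^*(f)\,d\nu
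\le\int Q_c(f|_X)\,d\mu-\int\phi^*(f)\,d\nu.
\]
By Sion's theorem, $K_c$ is at most the first supremum in \eqref{dual}. The three suprema are in nondecreasing order, and the last is at most $K_c$ by Lemma~\ref{l:gap}.
\end{proof}

\begin{lemma}\label{l:pot}
Let $E_c(\pi)=K_c<\infty$ and $\pi_2=\xi=\rho\nu+\xi^\perp$. Suppose that $c$ is finite, or that $\rho\in\{0\}\cup\interior\dom\phi$ $\nu$-a.e. Then $(c,\pi)$ has a potential. The critics with $J_c=K_c$ are exactly the $\xi$-integrable potentials plus constants.
\end{lemma}
\begin{proof}
Let $f_j$ be any critics with $0\in\Gamma(f_j)$ for which \eqref{gap} tends to $0$. Such a sequence exists by Lemma~\ref{l:dual}. Pass to a subsequence along which the three integrands tend to $0$ almost everywhere, and put $f=\limsup_jf_j$.

Then $f\le L$, and \eqref{P3} holds. We have $\limsup_jQ_cf_j\le Q_cf$ everywhere, and $\limsup_jQ_cf_j(x)=f(y)+c(x,y)$ $\pi$-a.e. This proves \eqref{P1} in the extended reals. Next, if $\epsilon_j$ denotes the second integrand, Young's inequality gives $(t-\rho)f_j\le\phi(t)-\phi(\rho)+\epsilon_j$ for $t\in\dom\phi$. At each point, pass to the limit along a subsequence that realizes the upper limit. We obtain, $\nu$-a.e.,
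\begin{equation}\label{subgrad}
(t-\rho)f\le\phi(t)-\phi(\rho)\qquad\text{for all }t\in\dom\phi.
\end{equation}
This implies \eqref{P2} wherever $f$ is finite. Also, \eqref{P2} holds by convention where $\rho=0$ and $f=-\infty$. So $f$ is a potential provided that $f<\infty$ $\nu$-a.e.\ and $f>-\infty$ $\xi$-a.e. We check this in three cases.

If $\rho\in\{0\}\cup\interior\dom\phi$ a.e., use \eqref{subgrad} with $t=1$ where $\rho=0$, and with $t$ on both sides of $\rho$ elsewhere.

Suppose next that $c$ is finite and $1\in\interior\dom\phi$. By \eqref{subgrad}, $f<\infty$ a.e.\ on $\{\rho\le1\}$, which has positive $\nu$-measure. Hence $Q_cf<\infty$ everywhere. By \eqref{P1}, $f<\infty$ also $\xi$-a.e., and therefore $\nu$-a.e. Furthermore, either $\xi^\perp\ne0$ or $\nu(\rho\ge1)>0$. By \eqref{P3} or \eqref{subgrad}, $f>-\infty$ on a set of positive $\xi$-measure. Then \eqref{P1} gives a point $x_0$ with $Q_cf(x_0)>-\infty$, so $f>-\infty$ everywhere.

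Finally, suppose that $c$ is finite and $\phi=i_{\{1\}}$. Adding constants to $f_j$ now leaves the integrands unchanged. Choose a point $(x_0,y_0)$ at which all $f_j(y_0)$ are finite and the first integrand tends to $0$. Normalize $f_j(y_0)=0$ before defining $f$. Then $f(y_0)=0$ and $Q_cf(x_0)=c(x_0,y_0)$, and we conclude as in the previous case.

It remains to identify the maximizers. If a potential $f$ lies in $L^1(\xi)$, then \eqref{P1} and \eqref{P2} show that it is a critic with $0\in\Gamma(f)$. Its gap \eqref{gap} vanishes, so $J_c(f)=K_c$. Conversely, let $J_c(g)=K_c$. Then $g\in L^1(\xi)$ by Lemma~\ref{l:gap}. Apply the construction above to $f_j=g-\gamma_j$, where $(\gamma_j)$ is a minimizing sequence for $D_\phi^*(g\Vert\nu)$. The resulting potential differs from $g$ by a constant. This constant is finite because both functions are finite $\xi$-a.e.
\end{proof}

\subsubsection{The variational formulas}

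\begin{proof}[Proof of Proposition~\ref{p:formula}]
Write $D=\MY(\mu\Vert\nu)$. By Lemma~\ref{l:dual}, the primal infima are attained and $\sup_fJ_{c_s}(f)=K_{c_s}$. If $D=\infty$, then $K_{c_s}=\infty$ for all $s\in S$, and \eqref{formula} holds. Assume from now on that $D<\infty$. The case $\alpha=p$ is immediate.

If $p=\infty$, then $D\le K_{c_s}+\lambda s^\alpha$ for all $s$, while $E_{c_w}(\pi_*)+\lambda w^\alpha=D$. This proves all the claims.

Let $p<\infty$ and $T(\pi)=\int d^p\,d\pi$. For $t>0$ and $s=a\lambda t^{a-1}$, we have $h(s)=(a-1)\lambda t^a$. So the lines $t\mapsto st-h(s)$, for $0<s<\infty$, are the tangents of $t\mapsto\lambda t^a$.

If $a<1$, concavity gives $\lambda t^a\le st-h(s)$ for $s\in S$ and $t\ge0$. Equality holds at $(s,t)=(s_*,w^p)$, also when $w=0$. Thus $D\le K_{c_s}-h(s)$ for all $s\in S$, while $E_{c_{s_*}}(\pi_*)-h(s_*)=D$. Again all the claims follow.

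If $a>1$, convexity gives $D\ge K_{c_s}-h(s)$ for all $s$, and $E_{c_{s_*}}(\pi_*)-h(s_*)=D$ still holds. It remains to show that $\pi_*$ minimizes $E_{c_{s_*}}$. Let $\pi$ be a plan for which $T(\pi)$ and $D_\phi(\pi_2\Vert\nu)$ are finite. Comparing $\pi_*$ with $(1-\epsilon)\pi_*+\epsilon\pi$ gives
\[
D\le(1-\epsilon)D_\phi(\xi_*\Vert\nu)+\epsilon D_\phi(\pi_2\Vert\nu)+\lambda\big((1-\epsilon)w^p+\epsilon T(\pi)\big)^a.
\]
Equality holds at $\epsilon=0$, and differentiating there yields $E_{c_{s_*}}(\pi_*)\le E_{c_{s_*}}(\pi)$. This suffices if $s_*>0$.

If $s_*=0$, then $\xi_*=\mu$, and it is enough to show that $D_\phi(\mu\Vert\nu)=0$. This is clear for $\phi=i_{\{1\}}$. Otherwise, take balls $B_j\uparrow X$ and put
\[
\xi_j=\frac{\mu(B_j)}{\nu(B_j)}\,\nu|_{B_j}+\mu|_{X\setminus B_j}.
\]
Then $W_p(\mu,\xi_j)<\infty$. Also $D_\phi(\xi_j\Vert\nu)\to0$, because $\phi$ is continuous at $1$ and $D_\phi(\mu\Vert\nu)<\infty$. The inequality just proved gives $D_\phi(\mu\Vert\nu)\le D_\phi(\xi_j\Vert\nu)$, which finishes the proof.
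\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:threshold}]
Choose $\eta\in(0,1)$ with $1\pm\eta\in\interior\dom\phi$, and choose $v_\pm\in\partial\phi(1\pm\eta)$. By strict convexity at $1$, the numbers
\[
\kappa=v_+-v_-,\qquad m=\tfrac12\big(\phi(1+\eta)+\phi(1-\eta)\big)
\]
are positive. Let $a=\alpha/p\in[0,1)$, and define $b>0$ by $\lambda b^\alpha2^{-a}=m$. Fix $\epsilon\in(0,1)$ so small that $m(\epsilon(1-\eta))^a>\kappa\epsilon$, and put $R=b/\epsilon$. On $X=\{0,R,R+b\}$, consider
\[
\nu=\tfrac12(\delta_0+\delta_R),\qquad\mu_0=\tfrac{1+\eta}2\delta_0+\tfrac{1-\eta}2\delta_R,\qquad\mu_1=\tfrac12(\delta_0+\delta_{R+b}).
\]
The choices $\xi=\mu_0$ and $\xi=\nu$, respectively, show that $\MY(\mu_0\Vert\nu)\le m$ and $\MY(\mu_1\Vert\nu)\le m$.

Suppose that a plan $\pi$ with first marginal $(1-\epsilon)\mu_0+\epsilon\mu_1$ has value at most $m$ in \eqref{plans}. Let $z$ be the mass that it brings to $R$ from the other two points. The bound $\lambda\Vert d\Vert_{L^p(\pi)}^\alpha\le m$ allows at most mass $\epsilon/2$ to come from $0$. Hence $z\le\epsilon$. The subgradient inequalities at $1\pm\eta$ and the bound $L\ge v_+$ give
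\[
D_\phi(\pi_2\Vert\nu)\ge m+\kappa\Big(\frac{1-\eta}2-\pi_2(\{R\})\Big)\ge m+\kappa\Big(\frac{\epsilon(1-\eta)}2-z\Big).
\]
It follows that $z\ge\epsilon(1-\eta)/2$. The value of $\pi$ is therefore at least
\[
m-\kappa\epsilon+\lambda b^\alpha z^a\ge m-\kappa\epsilon+m(\epsilon(1-\eta))^a>m,
\]
a contradiction. Since \eqref{plans} is attained, the sublevel set at height $m$ is not convex. A supremum of the stated form has convex sublevel sets, which proves the last assertion.
\end{proof}

\subsubsection{Existence and nonexistence of optimal critics}

\begin{proof}[Proof of Proposition~\ref{p:critic}]
The plan $\pi_*$ minimizes $E_c$, and Lemma~\ref{l:pot} applies in both cases. It suffices to show that every potential $f$ lies in $L^1(\xi_*)$.

In case (a), \eqref{P2} says that $f\in\partial\phi(\rho)$ where $\rho>0$. The subgradient inequalities at $2\rho$ and $\rho/2$ give
\[
\rho|f|\le\phi(2\rho)+2\phi(\rho/2)\le2CH(\rho).
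\]
The right side is $\nu$-integrable, and \eqref{P3} takes care of the singular part.

In case (b), fix a point $(x_0,y_0)$ that satisfies \eqref{P1} with $f(y_0)$ finite. Then, $\pi_*$-a.e.,
\[
Q_cf(x_0)-c(x_0,y)\le f(y)\le Q_cf(x)\le f(y_0)+c(x,y_0).
\]
Both $\mu$ and $\xi_*$ have finite $p$-th moments, so the outer terms are integrable.

Finally, let $p=1$ and $s_*<\infty$, and let $f$ be a potential. The function $g=Q_cf$ is finite and $s_*$-Lipschitz, and $Q_cg=g\le f$. By \eqref{P1},
\[
f(y)+c(x,y)=g(x)\le g(y)+c(x,y)\qquad\pi_*\text{-a.e.},
\]
so $g=f$ $\xi_*$-a.e. On $\{\rho=0\}$ we have $0\le\phi(0)+\phi^*(g)\le\phi(0)+\phi^*(f)=0$ $\nu$-a.e. Hence $g$ is a potential with the required properties.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
We build finite clusters $Z_1,Z_2,\dots$ carrying parts of $\mu$ and $\nu$, using a small parameter $\epsilon>0$.

\emph{Case A: $t|\phi'(t)|/H(t)$ is unbounded over the points of differentiability in $\interior\dom\phi$.} Choose such points $t_j$ with $t_j|\phi'(t_j)|\ge2^jH(t_j)$. Let $Z_j$ be a single point, with $\nu(Z_j)=\epsilon2^{-j}/H(t_j)$ and $\mu(Z_j)=t_j\nu(Z_j)$.

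\emph{Case B: otherwise.} Then $|(\log H)'(t)|\le C/t$ a.e.\ on $\interior\dom\phi$. If $\dom\phi$ contained $(0,\infty)$, integration would give \eqref{doubling}. So $\dom\phi$ has an endpoint $e\in(0,\infty)$. The same bound and lower semicontinuity give $\phi(e)<\infty$; this is trivial if $\dom\phi=\{1\}$. Let $Z_j$ be a translate of $\{0,1,\dots,2^j\}$. Let $\nu$ give mass $\epsilon4^{-j}$ to each of its points except the last. Let $\mu$ give mass $e\epsilon4^{-j}$ to each of its points except the first.

In both cases, place the remaining masses at $Z_0=\{0\}$. For small $\epsilon$ they are positive, and their ratio lies in $\relint\dom\phi$. Choose $M_j\ge1$ to bound the diameters of $Z_0,\dots,Z_j$ and the reciprocals of all positive point masses of $\mu$ and $\nu$ in these clusters. Arrange the clusters from left to right, with a gap of length $jM_j$ between $Z_{j-1}$ and $Z_j$. Let $X$ be their union.

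The value $\MY(\mu\Vert\nu)$ is finite. In Case A, take $\xi=\mu$. In Case B, shift the mass of each $Z_j$, $j\ge1$, one unit to the left. The value is also positive, since $\mu\ne\nu$ and \eqref{primal} is attained.

Suppose that there is an optimal critic at a scalar $s$, and put $c=c_s$. Then $K_c<\infty$, and $s>0$ because $K_{c_0}=0$. Let $\pi$ minimize $E_c$, and write $\pi_2=\xi=\rho\nu+\xi^\perp$. If $s=\infty$, then $\xi=\mu$. This is impossible in Case B, where $D_\phi(\mu\Vert\nu)=\infty$. In Case A it gives $\rho\in\interior\dom\phi$. So Lemma~\ref{l:pot} always applies, and it provides a potential $f\in L^1(\xi)$. Put $I=\int|Q_cf|\,d\mu<\infty$.

We claim that, for large $j$, no mass enters or leaves $Z_j$. This is clear if $s=\infty$. Otherwise, let $\pi$ charge a pair $(x,y)$ of points in different clusters, and let $j$ be the larger of the two indices. We have $Q_cf(x)\le IM_j$. Using an atom of $\mu$ in the cluster of $y$, we also have $f(y)\ge-IM_j-sM_j^p$. By \eqref{P1},
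\[
s(jM_j)^p\le2IM_j+sM_j^p.
\]
Thus $j^p\le1+2I/s$, which proves the claim. From now on $j$ is large, so that $\xi(Z_j)=\mu(Z_j)$.

In Case A, \eqref{P2} gives $f=\phi'(t_j)$ on $Z_j$. Hence $\int_{Z_j}|f|\,d\xi\ge\epsilon$.

In Case B, $\xi(Z_j)=e\nu(Z_j)$. If $e$ is the left endpoint of $\dom\phi$, then $\xi\ge e\nu$. If it is the right endpoint, then $L=\infty$ and $\xi\le e\nu$. Either way, $\xi=e\nu$ on $Z_j$. Label the points of $Z_j$ by $0,\dots,\ell$, where $\ell=2^j$. The mean of $x-y$ under the normalized restriction of $\pi$ to $Z_j\times Z_j$ is $1$. So \eqref{P1} and Jensen's inequality give
\[
\sum_{i=0}^{\ell-1}\big(Q_cf(i+1)-f(i)\big)\ge s\ell.
\]
Each summand is at most $s$, so each equals $s$. Consequently $f(i+1)\ge Q_cf(i+1)=f(i)+s$. Pairing $i$ with $i+\ell/2$ gives $\sum_{i<\ell}|f(i)|\ge s\ell^2/4$. Hence $\int_{Z_j}|f|\,d\xi\ge e\epsilon s/4$.

In both cases, summing over $j$ contradicts $f\in L^1(\xi)$.
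\end{proof}

\subsubsection{The explicit estimate}

A plan with short displacements compares the $\mu$-mass of a ball with the $\nu$-mass of a larger ball. The functions $U$ and $V$ compare the two masses of the same ball. The next lemma bridges this difference.

\begin{lemma}\label{l:iter}
Let $m,m'$ be finite measures on $\R^n$, and let $k,r,q>0$. Let $\omega$ be a measure on $\R^n\times\R^n$ with marginals $\omega_1\le m$ and $\omega_2\le km'$. Suppose that every point $x$ of a Borel set $A$ satisfies
\[
m(B(x,r'))\ge4k\,m'(B(x,r'))\qquad\text{for all }r'\in[r/2,r].
\]
Then
\[
m(A)\le C(n,q)\left[(m-\omega_1)(\R^n)+\int\min\Big\{1,\frac{|x-y|^q}{r^q}\Big\}\,d\omega\right].
\]
\end{lemma}
\begin{proof}
Define a measure $\zeta$ by
\[
\zeta(G)=(m-\omega_1)(G)+\int_{G\times\R^n}\min\{1,|x-y|^q/r^q\}\,d\omega.
\]
Let $b=(1-2^{-1/q})/2$ and $b_i=b\,2^{-i/q}$, so that $\sum_{i\ge0}b_i=1/2$. Put $r_0=r/2$ and $r_{i+1}=r_i+b_ir$. Fix $x\in A$ and write $B_i=B(x,r_i)$. Any pair in $B_i\times B_{i+1}^c$ is at distance at least $b_ir$. Therefore
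\begin{align*}
m(B_i)&=\omega(B_i\times B_{i+1})+\omega(B_i\times B_{i+1}^c)+(m-\omega_1)(B_i)\\
&\le k\,m'(B_{i+1})+b_i^{-q}\zeta(B(x,r))\le\tfrac14m(B_{i+1})+2^ib^{-q}\zeta(B(x,r)).
\end{align*}
Since $m$ is finite, iteration gives $m(B(x,r/2))\le2b^{-q}\zeta(B(x,r))$. Now take a maximal $r/2$-separated subset of $A$. The balls of radius $r/2$ about its points cover $A$, and those of radius $r$ overlap at most $5^n$ times. Thus $m(A)\le2\cdot5^nb^{-q}\zeta(\R^n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:balls}]
After a dilation of $\R^n$, we may assume that $\lambda=1$. Let $c(x,y)=|x-y|^p$, so that $D^p_{\phi,1,p}(\mu\Vert\nu)=K_c$. The symbol $\lesssim$ hides constants that depend only on $n,p,\phi$. By \eqref{doubling} and convexity, for each fixed $M>0$ we have $H(Mt)\le C_MH(t)$ for all $t>0$.

\medskip\noindent\emph{Upper bound.} Let $f\in Lip_b(\R^n)$ with $\sup f<L$, and put $u=Q_cf\le f$. Let $\psi\ge0$ be the right derivative of $\phi^*$ on $(-\infty,L)$, and put $\theta(t)=\psi(-2t)$. By the layer-cake formula, $\int u\,d\mu-\int\phi^*(f)\,d\nu=I_++I_-$, where
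\[
I_+=\int_0^L\big[2\mu(u>2t)-\psi(t)\,\nu(f>t)\big]\,dt,\qquad
I_-=\int_0^\infty\big[2\theta(t)\,\nu(f<-2t)-\mu(u<-t)\big]\,dt.
\]

For $0<t<L$, let $A_t$ be the set of $x$ with $u(x)>2t$ for which some $k\ge2$ satisfies
\[
r_{\mu,\nu}(x,k)^p<t\quad\text{and}\quad2Nk\le\psi(t).
\]
Each $x\in A_t$ is the center of a ball $B$ of radius less than $t^{1/p}$ with $\mu(B)\le\psi(t)\nu(B)/(2N)$. For $y\in B$ we have $f(y)\ge u(x)-c(x,y)>t$. So \eqref{besi} gives $2\mu(A_t)\le\psi(t)\nu(f>t)$, and hence
\[
I_+\le2\int_0^L\mu(\{u>2t\}\setminus A_t)\,dt.
\]
Let $\phi'_r$ be the right derivative of $\phi$. If $t>\phi'_r(2Nk)$, then $\psi(t)\ge2Nk$. A point $x\in\{u>2t\}\setminus A_t$ must therefore satisfy $t\le\phi_r'(2Nk)+r_{\mu,\nu}(x,k)^p$ for every $k$. Moreover,
\[
\phi_r'(2Nk)\le\frac{\phi(4Nk)}{2Nk}\lesssim1+\frac{\phi(k)}k.
\]
Since also $t<L$, we get $t\lesssim1+U(x)$. Fubini's theorem gives $I_+\lesssim1+\int U\,d\mu$.

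Next, let $A_t'$ be the set of $y$ with $f(y)<-2t$ for which some $k\ge2$ satisfies
\[
r_{\nu,\mu}(y,k)^p<t\quad\text{and}\quad2Nk\,\theta(t)\le1.
\]
On the corresponding balls about $y$ we have $u<-t$. So \eqref{besi} gives $2\theta(t)\nu(A_t')\le\mu(u<-t)$, which is trivial if $\theta(t)=0$. Therefore $I_-\le\int F\,d\nu$, where $F(y)$ is the integral of $2\theta$ over the set of $t>0$ with $f(y)<-2t$ and $y\notin A_t'$.

Fix $k$ and put $\beta=1/(4Nk)$. Each such $t$ satisfies either $\theta(t)>2\beta$, or both $\theta(t)\le2\beta$ and $t\le r_{\nu,\mu}(y,k)^p$. Hence
\[
F(y)\le4\int_0^\infty(\theta(t)-\beta)^+\,dt+4\beta\,r_{\nu,\mu}(y,k)^p.
\]
Since $\theta$ is nonincreasing,
\[
2\int_0^\infty(\theta(t)-\beta)^+\,dt=\sup_{v\ge0}\{-\phi^*(-v)-\beta v\}\le\phi(\beta)\lesssim1+\phi(1/k).
\]
Taking the infimum over $k$ gives $F\lesssim1+V$. By \eqref{dual}, $K_c\lesssim1+\int U\,d\mu+\int V\,d\nu$.

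\medskip\noindent\emph{Lower bound.} Let $E_c(\pi)<\infty$ and $\pi_2=\xi=\rho\nu+\xi^\perp$. Set $\rho=0$ on a $\nu$-null set that carries $\xi^\perp$. We show that both $\int U\,d\mu$ and $\int V\,d\nu$ are $\lesssim1+E_c(\pi)$. We use the identity
\begin{equation}\label{elem}
\int_0^\infty\min\{1,(z/t)^2\}\,dt=2z\qquad(z\ge0).
\end{equation}

If $L<\infty$, then $U\le L$ and there is nothing to prove about $U$. Let $L=\infty$, so that $\xi^\perp=0$. The function $z\mapsto\phi(z)/z$ is nondecreasing on $[1,\infty)$, vanishes at $1$ and tends to $\infty$. For $t\ge1$, let $k\ge2$ be the least integer with $\phi(k)/k>t$. Then
\[
\phi(4k)\le\phi(8(k-1))\lesssim H(k-1)\lesssim kt.
\]
So there is a constant $C_1$ such that $U(x)>C_1t$ implies $r_{\mu,\nu}(x,4k)>t^{1/p}$. Apply Lemma~\ref{l:iter} with $m=\mu$, $m'=\nu$, $r=t^{1/p}$ and $q=2p$, taking for $\omega$ the restriction of $\pi$ to $\{\rho(y)\le k\}$. Since $\rho>k$ implies $\phi(\rho)/\rho>t$, we obtain
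\[
\mu(U>C_1t)\lesssim\xi\big(\phi(\rho)/\rho>t\big)+\int\min\{1,(c/t)^2\}\,d\pi.
\]
Integrating over $t\ge1$ and using \eqref{elem} gives $\int U\,d\mu\lesssim1+\int\phi(\rho)\,d\nu+\int c\,d\pi$.

If $\phi(0)<\infty$, then letting $k\to\infty$ shows that $V\le\phi(0)$. Let $\phi(0)=\infty$. For $t\ge1$, let $k\ge2$ now be the least integer with $\phi(1/k)>t$. Then
\[
\phi\Big(\frac1{4k}\Big)\le\phi\Big(\frac1{8(k-1)}\Big)\lesssim H\Big(\frac1{k-1}\Big)\lesssim t.
\]
So there is a constant $C_2$ such that $V(y)>C_2t$ implies $r_{\nu,\mu}(y,4k)>(kt)^{1/p}$. Let $\omega$ be the measure $\mathbf 1_{\{\rho(y)\ge1/k\}}\,\rho(y)^{-1}\pi$ with its two coordinates exchanged. Its first marginal is the restriction of $\nu$ to $\{\rho\ge1/k\}$, and its second marginal is at most $k\mu$. Lemma~\ref{l:iter} with $m=\nu$, $m'=\mu$, $r=(kt)^{1/p}$ and $q=2p$ gives
\begin{align*}
\nu(V>C_2t)&\lesssim\nu(\rho<1/k)+\int_{\{\rho(y)\ge1/k\}}\frac1{\rho(y)}\min\Big\{1,\Big(\frac c{kt}\Big)^2\Big\}\,d\pi\\
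&\le\nu(\phi(\rho)>t)+\int_{\{\rho(y)>0\}}\frac1{\rho(y)}\min\Big\{1,\Big(\frac{\rho(y)\,c}t\Big)^2\Big\}\,d\pi.
\end{align*}
When we integrate over $t\ge1$ and use \eqref{elem}, the factors $\rho(y)$ cancel. Thus $\int V\,d\nu\lesssim1+\int\phi(\rho)\,d\nu+\int c\,d\pi$. Taking the infimum over $\pi$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:tails}]
Let $|x|$ be large. For $r\le|x|/2$, the ratio $\mu(B(x,r))/\nu(B(x,r))$ is comparable to $|x|^{\tau-\sigma}$. For $r=2|x|$, it lies in $(1/2,2)$. Hence, for a suitable constant $C$, the radius $r_{\mu,\nu}(x,k)$ is always at most $2|x|$, equals $0$ if $k>C|x|^{\tau-\sigma}$, and is at least $|x|/2$ if $k<|x|^{\tau-\sigma}/C$. The same holds with the roles of the two measures exchanged.

If $q>1$, then $V$ is bounded and $\phi(k)/k\asymp k^{q-1}$. It follows that
\[
1+U(x)\asymp1+\min\big\{|x|^p,\ |x|^{(q-1)(\tau-\sigma)}\big\}.
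\]
If $q<0$, then $U$ is bounded and $\phi(1/k)\asymp k^{|q|}$. Since $\inf_{k\ge2}(k^{|q|}+|x|^p/k)\asymp|x|^{p|q|/(1+|q|)}$, we get
\[
1+V(x)\asymp1+\min\big\{|x|^{p|q|/(1+|q|)},\ |x|^{|q|(\sigma-\tau)}\big\}.
\]
Both $U$ and $V$ are locally bounded, so the claim follows from Corollary~\ref{c:test}.
\end{proof}

\end{document}
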